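# Optimal Exact Clustering in Degree-heterogeneous Latent Class Models with Any Number of Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to a constant factor, when all labels can be recovered in the degree-heterogeneous latent class model with $N$ subjects, $J$ binary items and any number $K$ of classes. Let $\Delta$ be the separation of the classes, $\theta_{\max}$ the largest item parameter and $\mu_\Theta$ the incoherence. Lyu, Chen and Gu proved that $\Delta^2/\theta_{\max}\gtrsim\mu_\Theta K^2\sqrt{J/N}\log J$ suffices. We show that the threshold in their setting is $\Delta^2\asymp(\theta_{\max}+K/N)\log N$. In particular, $\Delta^2/\theta_{\max}\gtrsim\log N+\sqrt{(J/N)\log N}$ suffices for all $K$ and $\mu_\Theta$. The optimal procedure searches over partitions and does not need to know $K$. A polynomial-time spectral procedure succeeds with $\log N$ replaced by $K+\log N$. The results extend to rank-deficient item matrices, unbalanced classes and unbounded degree ratios. For arbitrarily uneven item frequencies, we obtain matching upper and lower bounds under total variation and Hellinger separation.

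## 1 Introduction

Latent class analysis groups subjects by their responses to many discrete items. In voting, genetic and single-cell data, the items can far outnumber the subjects, and members of one class can differ widely in how often they respond. Lyu, Chen and Gu (2025), henceforth LCG, introduced the degree-heterogeneous latent class model (DhLCM) for such data. Their main theorem assumes balanced classes, comparable degrees, a well-conditioned item matrix and $J\gtrsim N$. It states that a spectral algorithm recovers every label when

$$\frac{\Delta^2}{\theta_{\max}}\gtrsim\mu_\Theta K^2\sqrt{\frac JN}\,\log J.\tag{1}$$

Their lower bound concerns two classes and differs from (1) by a logarithmic factor. This leaves two questions. Which factors in (1) are necessary? And what replaces (1) when items have very different frequencies, so that $\theta_{\max}$ no longer describes the noise?

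Related work does not settle these questions. Lyu and Gu (2025) attain the optimal error exponent without degrees, for item parameters bounded away from 0 and 1 and under stronger separation. Qing (2026a,b) proves exact recovery in degree-corrected bipartite networks and in sub-Gaussian mixtures with individual scales. His conditions retain a full logarithm, powers of $K$ and a condition number. In bipartite block models without degrees, the sparsity $\sqrt{\log N/(NJ)}$ is known to suffice for bounded $K$ (Ndaoud et al., 2022; Braun and Tyagi, 2023; Braun, 2023).

We answer both questions using a test of whether two subjects belong to different classes. The test is valid whatever their degrees. We ask a candidate partition to confirm each of its distinctions by this test, with discriminants trained on its own blocks. A counting argument shows that the true partition is the finest one that passes, at no cost in $K$. Spectral discriminants, used with the same test, give a polynomial-time algorithm.

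**Organization.** Section 2 defines the model. Section 3 gives the algorithms and the threshold in the setting of LCG. Section 4 treats general degrees and item parameters, and Section 5 discusses what remains open. All proofs are in the Supplementary Material.

## 2 Degree-heterogeneous Latent Class Model

We write $\|\cdot\|$ for the Euclidean and spectral norms, $v^2$ for the entrywise square of a vector, and $\mathcal H(M)$ for a square matrix $M$ with its diagonal deleted. In theorem statements, $C$ is a sufficiently large constant and $c$ a sufficiently small one. Constants implicit in $\lesssim$ and $\asymp$ do not depend on these two. All constants are absolute, except that they may depend on $\beta$ where it appears.

We observe $R\in\{0,1\}^{N\times J}$ with rows $R_i$ and independent entries

$$R_{ij}\sim\mathrm{Bernoulli}(\omega_i\theta_{j,s_i}).$$

The labels $s_i\in[K]$, the degrees $\omega_i>0$ and the nonnegative matrix $\Theta=(\theta_{j,k})$ are unknown. We assume $K\ge2$ and that the columns $\theta_k$ of $\Theta$ are nonzero. The classes $\mathcal C_k=\{i:s_i=k\}$ are nonempty, and *exact clustering* means returning the partition $\{\mathcal C_k\}$. Put

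$$t_k=\|\theta_k\|_1,\qquad p_k=\theta_k/t_k,\qquad m_i=\omega_it_{s_i},\qquad W_k=\sum_{i\in\mathcal C_k}m_i.$$

Then $\mathbb ER_i=m_ip_{s_i}$. We call the probability vector $p_k$ the *profile* of class $k$, and $m_i\le J$ the *mass* of subject $i$.

Throughout, $\log J\le N$, the allowed failure probability is $\delta\in(0,1/2]$, and

$$L=\log(N/\delta).$$

## 3 Clustering Algorithms and Their Analysis

### 3.1 Clustering Algorithms

The expected rows of two classmates are positive multiples of each other, so no linear functional is positive on one and negative on the other. We test for opposite signs using betting products, as in Waudby-Smith and Ramdas (2024).

**Definition 1.** For $v\in\mathbb R^J$, let $f_j=\max\{-1,\min\{1,v_j\}\}$. We say that $v$ *separates* $(i,i')$ if, for some $\phi\in[-1,1]\cap J^{-1}\mathbb Z$,

$$\prod_j\Big(1+\frac{f_j-\phi}{64}\Big)^{R_{ij}}\ge e^{60L}\quad\text{and}\quad\prod_j\Big(1-\frac{f_j-\phi}{64}\Big)^{R_{i'j}}\ge e^{60L}.$$

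A *cut* of a set of subjects divides it into a nonempty initial part and a nonempty final part, in the order of the indices. Let $\mathcal G=\{2^r:r\in\mathbb Z,\ |r|\le3N\}$ and $R_T=\sum_{i\in T}R_i$. For disjoint $A,B\subset[N]$, let $\mathcal V(A,B)$ be the list of all vectors

$$v_j=\lambda\,\frac{\hat p_{A_1,j}-\hat p_{B_1,j}}{\hat p_{A_2,j}+\hat p_{B_2,j}+\tau},\qquad\hat p_T=\frac{R_T}{r_T^2}.\tag{2}$$

Here $(A_1,A_2)$ and $(B_1,B_2)$ range over cuts of $A$ and $B$, and $\lambda,\tau$ range over $\mathcal G$. Each $r_T$ ranges over the positive integers within $e^L$ of $\|R_T\|_1^{1/2}$. Discounting frequent items in this way is an idea from closeness testing (Chan et al., 2014; Diakonikolas and Kane, 2016).

> **Algorithm 1 (finest certified partition).** Input: $R$, $\delta$.
>
> 1. Call a partition *certified* if each of its blocks can be cut so that the following holds. For all $i,i'$ in different blocks, some $v\in\mathcal V(A,B)$ separates $(i,i')$. Here $A$ is the part of the block of $i$ that does not contain $i$, and $B$ is defined likewise for $i'$.
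> 2. Return a certified partition with the most blocks.

The one-block partition is always certified. Validating a clustering by held-out prediction is in the spirit of Tibshirani and Walther (2005).

The second algorithm avoids the search over partitions. Like that of McSherry (2001), it learns a subspace from one part of the sample and applies it to another. Let $\hat m_i=\max\{1,\|R_i\|_1\}$.

> **Algorithm 2 (spectral separation).** Input: $R$, $K$, $\delta$, and degree proxies $\hat\omega_i$, equal to 1 by default.
>
> 1. Assign the subjects independently and uniformly to five folds.
> 2. For each ordered triple $(T_1,T_2,T_3)$ of distinct folds:
>    - Let $X_r$ have rows $R_i^\top/\sqrt{\hat\omega_i}$, $i\in T_r$.
>    - Let $U$ and $\Sigma$ contain the top $K$ left singular vectors and singular values of $X_1X_2^\top$. Put $F_\gamma=X_1^\top U(\Sigma+\gamma I)^{-1/2}$.
>    - Mark each pair of subjects outside the three folds that is separated by some
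>    $$v=\lambda F_\gamma F_\gamma^\top(R_l/\hat m_l-R_{l'}/\hat m_{l'}),\qquad l,l'\in T_3,\quad\lambda,\gamma\in\mathcal G.$$
> 3. Return the connected components of the graph of unmarked pairs.

Algorithm 2 runs in time polynomial in $N$ and $J$, with an exponent that does not depend on $K$.

### 3.2 Technical Assumptions and Key Quantities

As in LCG, let $\theta_{\max}=\max_{j,k}\theta_{j,k}$ and

$$\Delta=\min_{a\ne b}\|\theta_a-\theta_b\|,\qquad\kappa=\frac{\|\Theta\|}{\sigma_K(\Theta)},\qquad\mu_\Theta=\frac{J\max_j\sum_k\theta_{j,k}^2}{\|\Theta\|_F^2}.$$

**Assumption 1 (No dominant subject).** $m_i\le W_{s_i}/8$ for all $i$.

**Assumption 2 (Setting of LCG).** For a constant $\beta\ge1$, we have $\kappa\le\beta$, all $|\mathcal C_k|\ge N/(\beta K)$, and all $\omega_i\in[1/\beta,\beta]$.

Assumption 2 implies Assumption 1 once $N\ge8\beta^3K$. It will be dropped in Section 4.

### 3.3 Exact Clustering

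**Theorem 1.** *Suppose Assumptions 1 and 2 hold.*

*(a) Algorithm 1 achieves exact clustering with probability at least $1-\delta$ if*

$$\Delta^2\ge C\Big(\theta_{\max}+\frac KN\Big)L.\tag{3}$$

*Condition (3) holds in particular if, for a larger constant $C'$,*

$$\frac{\Delta^2}{\theta_{\max}}\ge C'\Big(L+\sqrt{\frac{JL}N}\Big).\tag{4}$$

*(b) If $N\ge CKL^2$, the same is true of Algorithm 2 with $L$ replaced by $K+L$ in (3) and (4).*

Both conditions in (a) are optimal for every $K$.

**Theorem 2.** *Let $N\ge CK$, $\theta_{\max}\le1/2$ and $\Delta^2=\frac89J_0\theta_{\max}^2$ for an integer $1\le J_0\le J/(2K)$. Suppose that*

$$\Delta^2\le c\Big(\theta_{\max}+\frac KN\Big)\log N.\tag{5}$$

*Then every procedure fails with probability at least $1/2$ on some model with these values of $\Delta$ and $\theta_{\max}$. The model has $\omega_i\equiv1$ and satisfies Assumptions 1 and 2 with $\beta=2$.*

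*For $J_0=\lfloor J/(2K)\rfloor$, it also has $\mu_\Theta\le4$, and (5) holds whenever $\Delta^2/\theta_{\max}\le c'(\log N+\sqrt{(J/N)\log N})$ for a small constant $c'$.*

The absence of $K$ from (4) comes from nonnegativity. The columns of a well-conditioned nonnegative matrix cannot overlap much, and Assumption 2 forces

$$1\lesssim\Delta^2/\theta_{\max}^2\lesssim J/K.\tag{6}$$

In particular, the range of $J_0$ in Theorem 2 covers all possible ratios up to constants.

**Comparison to LCG.** Take their confidence level $\delta=(N+J)^{-20}$ and $J\gtrsim N$, so that $L\asymp\log J$. Then (1) implies the separation conditions in both parts of Theorem 1. The coefficient of $\sqrt{J/N}$ falls from $\mu_\Theta K^2\log J$ to $\sqrt{\log J}$, or to $\sqrt{K+\log J}$ in polynomial time. With $\delta=N^{-20}$, $\log J$ becomes $\log N$. Part (b) needs $N\gtrsim K\log^2J$, whereas the general theorem from which LCG derive (1) assumes $N\gtrsim K^3\log^2J$.

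## 4 Exact Clustering under General Heterogeneity

### 4.1 General Guarantees

For $a\ne b$, let $m_{ab}$ be the smallest mass in $\mathcal C_a\cup\mathcal C_b$ and let $W_{ab}=\min\{W_a,W_b\}$. With $d=p_a-p_b$ and $u=p_a+p_b$, define

$$S(\tau)=\sum_j\frac{d_j^2}{u_j+\tau},\qquad D(\tau)=\sum_j\frac{u_j^2}{(u_j+\tau)^2},\qquad\Gamma_{ab}=\max_{\tau\ge1/W_{ab}}\frac{S(\tau)^2}{S(\tau)+D(\tau)/W_{ab}}.$$

Here $S$ is a regularized chi-square distance and $D$ is an effective number of items. We also use a simpler Euclidean quantity. Put $\omega_{\min}=\min_i\omega_i$, $\Omega=\min_k\sum_{i\in\mathcal C_k}\omega_i$, $V=\max_k\|\theta_k\|^2$, and

$$\Delta_\circ=\min_{a\ne b}\min_{x\in\mathbb R}\|\theta_a-x\theta_b\|,\qquad\Lambda=\min\Big\{\frac{\Delta_\circ^2}{\theta_{\max}},\frac{\Omega\Delta_\circ^4}V\Big\}.$$

We need $\Delta_\circ$ in place of $\Delta$ because classes with proportional columns cannot be told apart.

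**Theorem 3.** *Under Assumption 1, Algorithm 1 achieves exact clustering with probability at least $1-\delta$ if*

$$m_{ab}\Gamma_{ab}\ge CL\quad\text{for all }a\ne b.$$

*Moreover, $m_{ab}\Gamma_{ab}\gtrsim\omega_{\min}\Lambda$ always holds.*

**Theorem 4.** *Suppose $m_i\le W_{s_i}/(CL^2)$ for all $i$, and that one of the following holds:*

- *all $\omega_i\in[1/\beta,\beta]$, and $\hat\omega_i=1$;*
- *the degrees are arbitrary, the model is parametrized so that all $t_k=1$, and $\hat\omega_i=\hat m_i$.*

*Then Algorithm 2 achieves exact clustering with probability at least $1-\delta$ if*

$$\Lambda\ge C\Big(\frac{K+L}{\omega_{\min}}+\frac N\Omega\Big).\tag{7}$$

Neither theorem involves the rank, condition number or incoherence of $\Theta$, and neither requires $J\gtrsim N$.

### 4.2 Minimax Thresholds

Theorem 3 is optimal for three notions of separation at once. Given $m,W>0$ and $\epsilon\in(0,1]$, put $\rho=W/J$ and define:

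| Separation of profiles | Rate |
|---|---|
| $\mathsf d_2=\Vert p_a-p_b\Vert/\Vert p_a+p_b\Vert_\infty^{1/2}$ | $\psi_2=\min\{\epsilon^2,\ \epsilon^4\rho\}$ |
| $\mathsf d_1=\Vert p_a-p_b\Vert_1$ | $\psi_1=\min\{\epsilon^2,\ \epsilon^4\rho,\ \epsilon^4\rho^2\}$ |
| $\mathsf d_H=\Vert\sqrt{p_a}-\sqrt{p_b}\Vert$ | $\psi_H=\min\{\epsilon^2,\ \epsilon^8\rho^2\max(\rho,1)\}$ |

For $\bullet\in\{2,1,H\}$, let $\mathcal P_\bullet$ consist of the models that satisfy Assumption 1 and have all $m_i\ge m$, all $W_k\ge W$, and $\mathsf d_\bullet\ge\epsilon$ for all $a\ne b$.

**Theorem 5.** *(a) If $m\psi_\bullet\ge CL$, Algorithm 1 achieves exact clustering with probability at least $1-\delta$ throughout $\mathcal P_\bullet$.*

*(b) Let $N\ge CK$, $\min\{W,J\}\ge C\log N$, $\epsilon\le c$ and $mN/K\le W\le cJN/K$. If $m\psi_\bullet\le c\log N$, every procedure fails with probability at least $1/2$ on some member of $\mathcal P_\bullet$.*

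Thus the degrees affect the minimax threshold only through the lightest subject and the lightest class. For $W=mN/K$, the total variation threshold is

$$m\asymp\frac{\log N}{\epsilon^2}+\frac1{\epsilon^2}\sqrt{\frac{KJ\log N}N}+\Big(\frac{KJ}N\Big)^{2/3}\frac{\log^{1/3}N}{\epsilon^{4/3}}.\tag{8}$$

The threshold for $\mathsf d_2$ consists of the first two terms, so a factor $\sqrt K$ is unavoidable when $\kappa$ is unrestricted. The third term arises because frequent, uninformative items can hide rare, informative ones.

**Comparison to the Gaussian mixture model.** The first two terms of (8) have the form of the Gaussian threshold, due to Ndaoud (2022) for $K=2$ and to Even et al. (2024) for all $K$. Theorem 4 is a counterpart of the polynomial-time bound of Giraud and Verzelen (2019). Those results have no degrees. They also measure noise by a sub-Gaussian variance proxy, which for sparse binary data is far larger than $\theta_{\max}$.

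**Comparison to distribution testing.** The rate $\psi_1$ appears in classification with labelled multinomial training samples (Gerber et al., 2023). The exponents in $\psi_H$ parallel those of Hellinger closeness testing (Diakonikolas and Kane, 2016). Kumar et al. (2025) cluster distributions into a constant number of groups under total variation separation. Their procedure chooses its samples adaptively and is optimal up to a logarithm. In Theorem 5 no labels are given, the masses are fixed and unknown, and $K$ may be proportional to $N$.

## 5 Discussion

The statistical thresholds above hold up to constants for any number of classes. Our computational result is less complete. Under Assumption 2, Algorithm 2 attains the threshold when $K=O(\log N)$, and we do not know whether a polynomial-time method attains it for larger $K$. Without a bound on $\kappa$, the low-degree results of Even et al. (2024) for Gaussian mixtures suggest a computational gap. We also make no polynomial-time claim for the rates $\psi_1$ and $\psi_H$. The constants in Definition 1 were chosen to simplify the proofs and would need calibration in practice.

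## References

- Bandeira, A. S. and van Handel, R. (2016). Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.* 44.
- Batu, T., Fortnow, L., Rubinfeld, R., Smith, W. D. and White, P. (2013). Testing closeness of discrete distributions. *J. ACM* 60.
- Braun, G. (2023). Strong consistency guarantees for clustering high-dimensional bipartite graphs with the spectral method. arXiv:2304.06903.
- Braun, G. and Tyagi, H. (2023). Minimax optimal clustering of bipartite graphs with a generalized power method. arXiv:2205.12104.
- Cai, T. T., Han, R. and Zhang, A. R. (2022). On the non-asymptotic concentration of heteroskedastic Wishart-type matrix. *Electron. J. Probab.* 27.
- Chan, S.-O., Diakonikolas, I., Valiant, G. and Valiant, P. (2014). Optimal algorithms for testing closeness of discrete distributions. *SODA*.
- Diakonikolas, I. and Kane, D. M. (2016). A new approach for testing properties of discrete distributions. *FOCS*.
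- Even, B., Giraud, C. and Verzelen, N. (2024). Computation-information gap in high-dimensional clustering. arXiv:2402.18378.
- Gerber, P. R., Han, Y. and Polyanskiy, Y. (2023). Minimax optimal testing by classification. arXiv:2306.11085.
- Giraud, C. and Verzelen, N. (2019). Partial recovery bounds for clustering with the relaxed K-means. *Math. Stat. Learn.* 1.
- Kumar, G., Pote, Y. and Scarlett, J. (2025). A distribution testing approach to clustering distributions. arXiv:2512.08376.
- Lyu, Z., Chen, L. and Gu, Y. (2025). Degree-heterogeneous latent class analysis for high-dimensional discrete data. *J. Amer. Statist. Assoc.* arXiv:2402.18745.
- Lyu, Z. and Gu, Y. (2025). Spectral clustering with likelihood refinement for high-dimensional latent class recovery. arXiv:2506.07167.
- McSherry, F. (2001). Spectral partitioning of random graphs. *FOCS*.
- Ndaoud, M. (2022). Sharp optimal recovery in the two component Gaussian mixture model. *Ann. Statist.* 50.
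- Ndaoud, M., Sigalla, S. and Tsybakov, A. B. (2022). Improved clustering algorithms for the bipartite stochastic block model. *IEEE Trans. Inform. Theory* 68.
- Paninski, L. (2008). A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Trans. Inform. Theory* 54.
- Qing, H. (2026a). Exact community recovery in bipartite networks. arXiv:2609.12445.
- Qing, H. (2026b). Individual-heterogeneous sub-Gaussian mixture models. arXiv:2604.05337.
- Tibshirani, R. and Walther, G. (2005). Cluster validation by prediction strength. *J. Comput. Graph. Statist.* 14.
- Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.
- Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
- Waudby-Smith, I. and Ramdas, A. (2024). Estimating means of bounded random variables by betting. *J. R. Stat. Soc. B* 86.

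# Supplementary Material

Section S.1 states three lemmas. Sections S.2 and S.3 prove the theorems, and Section S.4 proves the lemmas.

## S.1 Technical Lemmas

**Lemma S.1.** *Let $i\ne i'$, and let $v$ be a random vector independent of $(R_i,R_{i'})$.*

*(a) If $s_i=s_{i'}$, then $v$ separates $(i,i')$ with probability at most $2e^{-60L}$.*

*(b) Let $s_i=a\ne b=s_{i'}$. Suppose $v$ has independent coordinates and, for some $g\ge2^{16}L/m_{ab}$,*

$$\langle\mathbb Ev,p_a-p_b\rangle\ge g\ge\langle\mathbb Ev^2,p_a+p_b\rangle.\tag{S.1}$$

*Then $v$ separates $(i,i')$ with probability at least $1-2e^{-60L}$.*

**Lemma S.2.** *Let $N\ge KL^2$. Let $Z\in\mathbb R^{N\times J}$ have independent centered entries with $|Z_{ij}|\le\zeta$, $\mathbb EZ_{ij}^2\le\sigma^2$ and $\max_i\sum_j(\mathbb EZ_{ij}^2)^2\le V$. Let $\Pi$ be a fixed orthogonal projection of rank at most $K$, and put $\xi=\sqrt{NV}+N\sigma^2+\zeta^2L$. With probability at least $1-e^{-3L}$,*

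$$\text{(a) }\|\mathcal H(ZZ^\top)\|\lesssim\xi,\qquad\text{(b) }\|Z\|^2\lesssim\xi+\max_i\sum_j\mathbb EZ_{ij}^2,\qquad\text{(c) }\|Z\Pi\|^2\lesssim\xi.$$

The lower bounds use paired perturbations (Paninski, 2008) and masking by frequent items (Batu et al., 2013). Let $a,b$ be two classes whose combined degree is at most $Q$. Let $\vartheta>0$, $0<\nu\le1/2$ and $0\le\eta\le1/4$. A *twin* is a pair of items whose parameters for these two classes are drawn as follows.

- In state $\pm$, each of probability $(1-\eta)/2$, class $a$ has parameters $\vartheta(1\pm\nu,1\mp\nu)$ and class $b$ has $\vartheta(1\mp\nu,1\pm\nu)$.
- In state $0$, of probability $\eta$, all four parameters equal $1/Q$.

**Lemma S.3.** *Suppose all response probabilities are at most $1/2$. Consider the marginal law of the responses of the two classes to a twin. Moving subject $i$ from one class to the other changes this law by*

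$$\mathrm{KL}\lesssim\omega_i\vartheta\nu^2\min\{1,Q\vartheta\nu^2\}.$$

*If $\eta>0$ and $Q\vartheta\le2/3$, then also $\mathrm{KL}\lesssim\omega_i\vartheta^4\nu^4Q^3/\eta$.*

## S.2 Proofs of Results in Section 3

### S.2.1 Preliminary Reduction for the Lower Bounds

Let $n=N/K\ge C$, and start from classes of size $\lfloor n\rfloor$ or $\lceil n\rceil$. Group them into $\lceil K/2\rceil$ *couples*. If $K$ is odd, the last couple contains only its first class. Give each couple $J_0$ twins, with all states independent. All other item parameters are fixed and agree within each couple.

In each class of a full couple, call $\lfloor n/4\rfloor$ subjects *movable*. There are at least $N/16$ of them. Moving one of them to the partner class gives a different partition for each choice.

The divergence from the marginal law of $R$ after a move to the law before it is $J_0$ times the divergence in Lemma S.3. Suppose it is at most $(\log N)/10$. By Fano's inequality, the success probability of any procedure, averaged over moves and states, is then at most

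$$\frac{(\log N)/10+\log2}{\log(N/16)}\le\frac14.\tag{S.2}$$

### S.2.2 Proof of Theorem 1

We deduce the theorem from Theorems 3 and 4. Let $\sigma_\star=\sigma_K(\Theta)$. Then

$$\sigma_\star\le\Delta_\circ\le\Delta\le\sqrt2\beta\sigma_\star,\qquad\theta_{\max}^2\le V\le\beta^2\sigma_\star^2,\qquad\Omega\gtrsim N/K.$$

Hence $\Lambda\gtrsim\Delta^2/(\theta_{\max}+K/N)$. Since $\omega_{\min}\asymp1$ and $N/\Omega\lesssim K$, Theorems 3 and 4 give the assertions about (3).

Because $\Theta$ is nonnegative,

$$K\sigma_\star^2\le\|\Theta\|_F^2\le\theta_{\max}\mathbf 1^\top\Theta\mathbf 1\le\theta_{\max}\sqrt{JK}\,\beta\sigma_\star.$$

Together with the first display, this proves (6). It follows that $N\Delta^2/K\gtrsim(N/J)(\Delta^2/\theta_{\max})^2$. So (4) implies (3), with either $L$ or $K+L$. ∎

### S.2.3 Proof of Theorem 2

Use Section S.2.1 with $\omega_i=1$, $\vartheta=2\theta_{\max}/3$, $\nu=1/2$, $\eta=0$ and $Q=3n$. Place the twins of different couples on disjoint items, and set all other parameters to zero.

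The Gram matrix of a full couple has eigenvalues $4J_0\vartheta^2$ and $J_0\vartheta^2$, and every column has squared norm $\frac52J_0\vartheta^2$. Hence $\kappa=2$, $\Delta^2=2J_0\vartheta^2$ and $\mu_\Theta=J/(KJ_0)$ for every choice of states. By Lemma S.3, the total divergence is

$$\lesssim J_0\vartheta\min\{1,n\vartheta\}\asymp\frac{\Delta^2}{\theta_{\max}+K/N}.$$

Thus (5) gives (S.2). If $J_0=\lfloor J/(2K)\rfloor$, then $\mu_\Theta\le4$ and $N\Delta^2/K\asymp(N/J)(\Delta^2/\theta_{\max})^2$, which gives the last assertion. ∎

## S.3 Proofs of Results in Section 4

### S.3.1 Proof of Theorem 3

Assumption 1 gives $N\ge8K\ge16$, so every list satisfies

$$|\mathcal V(A,B)|\le N^2(2e^L+1)^4(6N+1)^2\le e^{14L}.$$

**Step 1: no false partition with at least $K$ blocks is certified.** Fix such a partition. It must place two classmates in different blocks. Choose a maximal family of disjoint pairs of this kind. Let $h\ge1$ be their number and $I$ their union.

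We first count the partitions with a given $h$. By maximality, each set $\mathcal C_k\setminus I$ lies in one block. The partition therefore coarsens the partition formed by the nonempty sets $\mathcal C_k\setminus I$ and the singletons of $I$. The latter has at most $K+2h$ blocks, so at most $2h$ mergers occur. Each merger is specified by two subjects. There are thus at most $N^{2h}N^{4h}$ partitions. For each, there are at most $N^{2h}$ ways to cut the blocks that meet $I$.

Fix the partition and these cuts. In each of these blocks, designate one part as its *test part*. Under a uniformly random designation, each of the $h$ pairs has both members in test parts with probability $1/4$. So we can fix a designation, not depending on the data, under which at least $h/4$ pairs do.

Condition on all rows outside the test parts. The lists used for these pairs are then fixed, and the pairs are independent. By Lemma S.1(a), all of them are separated with probability at most $(2e^{-46L})^{h/4}\le e^{-11Lh}$. The probability that Step 1 fails is therefore at most

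$$\sum_{h\ge1}N^{8h}e^{-11Lh}\le2e^{-3L}\le\delta/4.$$

**Step 2: choice of discriminants for the true partition.** Cut each class as evenly as possible by mass, and cut each part again in the same way. Each cut misses the midpoint by at most $W_k/16$. So each of the $4K$ resulting pieces $T$ has mass $W_T\ge W_k/8$.

Set $r_T=\lceil\sqrt{W_T}\rceil$. We have

$$\mathbb E\big(\|R_T\|_1^{1/2}-\sqrt{W_T}\big)^2\le\mathrm{Var}(\|R_T\|_1)/W_T\le1.$$

Hence all these $r_T$ are allowed in (2), except with probability $4K(e^L-1)^{-2}\le\delta/4$.

Fix $i\in\mathcal C_a$ and $i'\in\mathcal C_b$ with $a\ne b$, and write $W=W_{ab}$. Round the maximizing $\tau$ in $\Gamma_{ab}$ up to a power of two. This at most halves $S$ and does not increase $D$, so

$$S\ge\frac{S^2}{S+D/W}\ge\frac{\Gamma_{ab}}4\ge\frac{CL}{4m_{ab}}.$$

In particular $WS\ge CL/4$. Since $S\le\min\{2,2/\tau\}$, the mass $W$ is large and $1/(NJ)\le\tau\le J$. Thus $\tau\in\mathcal G$.

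Form $v$ as in (2) from the four pieces in the parts opposite to $i$ and $i'$. Its coordinates are independent, and it is independent of $(R_i,R_{i'})$.

**Step 3: moments of $v$.** Write $v_j=\lambda X_j\hat w_j$, where $X_j$ is the numerator in (2) and $\hat w_j$ is the reciprocal of the denominator. These two factors are independent. Since $1-2/\sqrt{W_T}\le W_T/r_T^2\le1$,

$$|\mathbb EX_j-d_j|\lesssim u_j/\sqrt W,\qquad\mathrm{Var}(X_j)\le8u_j/W.$$

Let $w_j=1/(u_j+\tau)$. The quantity $\hat p_{A_2,j}+\hat p_{B_2,j}$ is a sum of independent variables in $[0,8/W]$, and its mean lies in $[u_j/2,u_j]$. Jensen's inequality gives $\mathbb E\hat w_j\ge w_j$. By Chernoff's bound, the sum is below $u_j/4$ with probability at most $e^{-Wu_j/128}$. Since $W\ge1/\tau$,

$$\mathbb E\hat w_j^2\le16w_j^2+\tau^{-2}e^{-u_j/(128\tau)}\lesssim w_j^2.$$

By Cauchy–Schwarz, $\sum_jw_j|d_j|u_j\le\sqrt{2S}$. Using also $u_j\le2$, we obtain

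$$\langle\mathbb Ev,d\rangle\ge\lambda\big(S-O(\sqrt{S/W})\big)\ge\lambda S/2,$$

$$\langle\mathbb Ev^2,u\rangle\le C_1\lambda^2\sum_jw_j^2u_j(d_j^2+u_j/W)\le C_1\lambda^2(S+D/W)$$

for an absolute constant $C_1\ge1$.

Let $\lambda$ be the largest power of two not exceeding $S/(2C_1(S+D/W))$. Then (S.1) holds with $g=\lambda S/2\gtrsim\Gamma_{ab}$. Also $1\ge\lambda\ge g\ge1/J$, so $\lambda\in\mathcal G$. By Lemma S.1(b) and a union bound over pairs, the true partition is certified with probability at least $1-\delta/2$. With Step 1, this proves exact clustering.

**Step 4: the Euclidean bound.** For every admissible $\tau$,

$$\Gamma_{ab}\ge\tfrac12\min\{S,WS^2/D\}.\tag{S.3}$$

Take $\tau=\max\{\|u\|_\infty,1/W\}$. Then $S\ge\|d\|^2/(2\tau)$ and $D\le\|u\|^2/\tau^2$. Since $\|d\|\le\|u\|$,

$$\Gamma_{ab}\gtrsim\min\Big\{\frac{\|d\|^2}{\|u\|_\infty},\frac{W\|d\|^4}{\|u\|^2}\Big\}.\tag{S.4}$$

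Let $t=\min\{t_a,t_b\}$. Then $\|d\|\ge\Delta_\circ/t$, $\|u\|_\infty\le2\theta_{\max}/t$ and $\|u\|^2\le4V/t^2$. Moreover $W\ge\Omega t$ and $m_{ab}\ge\omega_{\min}t$. Substituting these bounds gives $m_{ab}\Gamma_{ab}\gtrsim\omega_{\min}\Lambda$. ∎

### S.3.2 Proof of Theorem 4

Given the folds, each pair is tested with at most $e^{14L}$ vectors, all independent of its two rows. By Lemma S.1(a), no pair of classmates is marked, except with probability $\delta/4$. It remains to show that every other pair is marked.

**Step 1: a good event.** The hypothesis on the masses gives $N\ge CKL^2$. Also $t_k\ge\|\theta_k\|^2/\theta_{\max}\ge\Lambda$, so (7) gives $m_i\ge\omega_{\min}t_{s_i}\ge CL$.

By Chernoff's bound, the following hold with probability at least $1-e^{-3L}$. First, $\hat\omega_i\asymp\omega_i$ for all $i$. Second, each fold contains at least a tenth of the mass of each class, and hence at least $CL^2/10$ of its members. Fix such folds and a triple $(T_1,T_2,T_3)$.

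The matrix $Z_{ij}=(R_{ij}-\mathbb ER_{ij})/\sqrt{\omega_i}$ satisfies the hypotheses of Lemma S.2 with

$$\xi=\sqrt{NV}+N\theta_{\max}+L/\omega_{\min}\le3\Omega\Delta_\circ^2/\sqrt C.\tag{S.5}$$

The inequality follows from (7) and from $\Lambda\le\Omega\Delta_\circ^2$, which holds because $\Delta_\circ^2\le V$.

Write $X_r=P_r+Z_r$, where $P_r$ has rows $\omega_i\theta_{s_i}^\top/\sqrt{\hat\omega_i}$. The rows of $Z_r$ are rows of $Z$ multiplied by factors of order one. Let $\Pi$ project onto the column space of $\Theta$. Apply Lemma S.2 to $Z$ and to each $Z\,\mathrm{diag}(\theta_k/\theta_{\max})^{1/2}$. Except with probability $(K+1)e^{-3L}$,

$$\|Z_1Z_2^\top\|\lesssim\xi,\qquad\|Z_r\Pi\|^2\lesssim\xi,\qquad\|Z_1\mathrm{diag}(\theta_k)^{1/2}\|^2\lesssim\theta_{\max}\xi+V.\tag{S.6}$$

The balance of the folds gives $\|P_1y\|\asymp\|P_2y\|$ for all $y$.

**Step 2: a perturbation bound that needs no eigengap.** Let $G=X_1X_2^\top$, $H=(GG^\top)^{1/2}$ and $M=X_1\Pi X_1^\top$. For any $x$, put $y=\Pi X_1^\top x$. Then

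$$Mx=X_1y,\qquad G^\top x=X_2y+Z_2(I-\Pi)Z_1^\top x.$$

The last term has norm $\lesssim\xi\|x\|$. Since $\|y\|^2=x^\top Mx$, for any $c_1>0$ we have

$$\|X_ry-P_ry\|\lesssim\sqrt\xi\,\|y\|\le c_1\|Mx\|+\xi\|x\|/c_1.$$

Choose $c_1$ to be a small constant and use $\|P_1y\|\asymp\|P_2y\|$. This gives

$$\|Hx\|+\xi\|x\|\asymp\|Mx\|+\xi\|x\|.$$

So $(H+\xi I)^2\asymp(M+\xi I)^2$ in the positive semidefinite order. The matrix square root is monotone, and $y=P_1^\top x+\Pi Z_1^\top x$. Therefore

$$H+\xi I\asymp M+\xi I\asymp P_1P_1^\top+\xi I.\tag{S.7}$$

In particular the $(K+1)$st eigenvalue of $H$ is $\lesssim\xi$, and

$$\|P_1^\top x\|^2\lesssim\xi\|x\|^2\quad\text{whenever }U^\top x=0.\tag{S.8}$$

**Step 3: noise and signal in the features.** Choose a power of two

$$\gamma\asymp\Omega\Delta_\circ^2+V/\theta_{\max}\asymp\frac{\Omega\Delta_\circ^4}{\theta_{\max}\Lambda}.$$

In both cases of the theorem, $1/J\lesssim1/\omega_{\min}\lesssim\gamma\lesssim NJ$, so $\gamma\in\mathcal G$. Put $F=F_\gamma$.

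For $z\in\mathbb R^K$, the vector $x=U(\Sigma+\gamma I)^{-1/2}z$ satisfies $Fz=X_1^\top x$ and $\|z\|^2=x^\top(H+\gamma I)x$. By (S.5)–(S.7), for every $k$,

$$\langle(Fz)^2,\theta_k\rangle\lesssim\theta_{\max}\|P_1^\top x\|^2+(\theta_{\max}\xi+V)\|x\|^2\lesssim\theta_{\max}\|z\|^2.\tag{S.9}$$

Fix $a\ne b$, and let $d=p_a-p_b$ and $t=\min\{t_a,t_b\}$. Choose $x_0$ supported on $T_1\cap(\mathcal C_a\cup\mathcal C_b)$ and proportional to $\omega_i/\sqrt{\hat\omega_i}$ within each class, so that $P_1^\top x_0=d$. Then

$$\|x_0\|^2\lesssim\frac1{\Omega t^2}\le\frac{\|d\|^2}{\Omega\Delta_\circ^2}.$$

Let $x=UU^\top x_0$. By (S.8), (S.6) and (S.5),

$$\langle X_1^\top x,d\rangle\ge\|d\|^2-O\big(\sqrt\xi\,\|x_0\|\|d\|\big)\ge\|d\|^2/2.$$

Moreover $X_1^\top x=Fz$ with $\|z\|^2\le x_0^\top(H+\gamma I)x_0\lesssim\gamma\|d\|^2/(\Omega\Delta_\circ^2)$, by (S.7). Cauchy–Schwarz now gives

$$\|F^\top d\|^2\gtrsim\frac{\Omega\Delta_\circ^2\|d\|^2}\gamma\gtrsim\frac{\theta_{\max}\Lambda}{t^2}.\tag{S.10}$$

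**Step 4: finding a direction.** Condition on rows in $T_1\cup T_2$ for which (S.9) and (S.10) hold. Let $F_j$ be the $j$th row of $F$. For $l\in T_3\cap\mathcal C_a$ with $R_l\ne0$,

$$F^\top(R_l/\hat m_l-p_a)=\hat m_l^{-1}\sum_jR_{lj}(F_j-F^\top p_a).$$

The sum on the right is centered. By (S.9), its expected squared norm is at most

$$m_l\sum_j(p_a)_j\|F_j\|^2\lesssim m_lK\theta_{\max}/t.$$

So with probability at least $1/2$, we have both $\|R_l\|_1\ge m_l/2$ and

$$\|F^\top(R_l/\hat m_l-p_a)\|^2\lesssim\frac{K\theta_{\max}}{\omega_{\min}t^2}.$$

By (7) and (S.10), this squared error is then at most $\|F^\top d\|^2/16$. These events are independent over $l$. Hence such an $l$, and a corresponding $l'\in T_3\cap\mathcal C_b$, exist except with probability $e^{-10L}$.

For $z=F^\top(R_l/\hat m_l-R_{l'}/\hat m_{l'})$ we have $\|z-F^\top d\|\le\|F^\top d\|/2$. Thus

$$\langle Fz,d\rangle\ge\tfrac12\|F^\top d\|^2,\qquad\langle(Fz)^2,p_a+p_b\rangle\lesssim\frac{\theta_{\max}}t\|F^\top d\|^2.$$

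For a suitable power of two $\lambda\asymp t/\theta_{\max}$, the vector $v=\lambda Fz$ therefore satisfies (S.1) with $g\gtrsim\Lambda/t$. Since $\omega_{\min}\theta_{\max}\le1$, we have $1\le\omega_{\min}t\le t/\theta_{\max}\le J$, so $\lambda\in\mathcal G$. Finally, $m_{ab}g\gtrsim\omega_{\min}\Lambda\ge CL$.

Apply Lemma S.1(b) conditionally on the three folds. Every pair of subjects lies outside some triple of folds. Since $N$ is large, the failure probabilities in Steps 1–4, summed over the 60 triples and all pairs, total less than $\delta/2$. ∎

### S.3.3 Proof of Theorem 5

**Upper bound.** The quantity $\Gamma_{ab}$ is nondecreasing in $W_{ab}$, so (S.3) and (S.4) hold with the present $W$. By Theorem 3, it suffices to show $\Gamma_{ab}\gtrsim\psi_\bullet$.

For $\mathsf d_2$, use (S.4) and $\|u\|^2\le J\|u\|_\infty^2$.

For $\mathsf d_1$, take $\tau=1/\min\{J,W\}$. By Cauchy–Schwarz, $S\ge\|d\|_1^2/(2+J\tau)\ge\epsilon^2/(3J\tau)$. Also $D\le\sum_ju_j/\tau=2/\tau$. Then (S.3) gives $\Gamma_{ab}\gtrsim\min\{1,\rho\}\min\{\epsilon^2,\epsilon^4\rho\}\ge\psi_1$.

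For $\mathsf d_H$, take $\tau=1/W$. We have $\sum_{u_j>0}d_j^2/u_j\ge\epsilon^2$, and items with $u_j<\epsilon^2/(2J)$ contribute at most $\epsilon^2/2$ to this sum. On the other items, $u_j/(u_j+\tau)\gtrsim\min\{1,\epsilon^2\rho\}$. Thus $S\gtrsim\epsilon^2\min\{1,\epsilon^2\rho\}$, while $D\le\min\{J,2W\}$. By (S.3), $\Gamma_{ab}\gtrsim\epsilon^2$ if $\epsilon^2\rho\ge1$, and $\Gamma_{ab}\gtrsim\epsilon^8\rho^2\max\{\rho,1\}$ otherwise.

**Lower bound: construction.** Use Section S.2.1 with $J_0=\lfloor J/4\rfloor$, placing the twins of all couples on the same $2J_0$ items. Give movable subjects degree $m$ and all others degree $2W/n$. Every class then has total degree at least $W$, also after a move. Assumption 1 holds, and we may take $Q=6W$.

Put $\vartheta=\alpha/J$. With $C_1$ a large absolute constant, choose

$$(\alpha,\nu)=(1,C_1\epsilon)\ \text{ for }\mathsf d_2\text{ and }\mathsf d_1,\qquad(\alpha,\nu)=(C_1\epsilon^2,1/2)\ \text{ for }\mathsf d_H.$$

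Set $\eta=\min\{\rho,1\}/4$ if $\bullet\in\{1,H\}$ and $\alpha\rho\le1/9$. Otherwise set $\eta=0$.

We use another $J_0$ pairs of items to distinguish the couples. Since $J\ge C\log N$, the Varshamov–Gilbert bound gives each couple a binary word of length $J_0$, with mutual Hamming distances at least $J_0/8$. Encode each bit by the parameters $(1/J_0,0)$ or $(0,1/J_0)$. Set any remaining parameters to zero. All response probabilities are at most $1/2$, because $W\le cJn$ and $n\ge C$.

**Lower bound: membership in $\mathcal P_\bullet$.** When $\eta>0$, we have $\eta J_0\gtrsim\min\{W,J\}\ge C\log N$. By Chernoff's bound, with probability at least $3/4$ every couple has at most $2\eta J_0$ twins in state 0. On this event all $t_k\in[1,2]$, and $t_k$ is constant within each couple. Hence $m_i\ge m$ and $W_k\ge W$.

For classes in different couples, there are at least $J_0/8$ items on which one profile is zero and the other is at least $1/(2J_0)$. So $\mathsf d_\bullet\gtrsim1$. Within a couple, at least half of the twins are in a state $\pm$. This gives $\mathsf d_2\gtrsim\nu$, $\mathsf d_1\gtrsim\nu$ and $\mathsf d_H^2\gtrsim\alpha$ in the respective cases. The model therefore lies in $\mathcal P_\bullet$.

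**Lower bound: divergence.** By Lemma S.3, the total divergence is

$$\lesssim m\alpha\nu^2\min\{1,\rho\alpha\nu^2\},\qquad\text{and, if }\eta>0,\text{ also}\qquad\lesssim m(\alpha\nu)^4\rho^2\max\{\rho,1\}.$$

These bounds give $O(m\psi_\bullet)$ for $\mathsf d_2$, and for the other two separations when $\eta>0$. In the remaining cases $\alpha\rho>1/9$, so that $\psi_1\asymp\psi_2$ or $\psi_H\asymp\epsilon^2$, and the first bound suffices.

Thus (S.2) applies. Discarding the states that lead outside $\mathcal P_\bullet$ leaves a failure probability of at least $3/4-1/4=1/2$. ∎

## S.4 Auxiliary Proofs of Lemmas

### S.4.1 Proof of Lemma S.1

(a) Condition on $v$. Let $p$ be the common profile and $\phi_*=\langle f,p\rangle$. At $\phi=\phi_*$, the first product in Definition 1 has expectation

$$\prod_j\Big(1+m_ip_j\frac{f_j-\phi_*}{64}\Big)\le\exp\Big(\frac{m_i(\langle f,p\rangle-\phi_*)}{64}\Big)=1.$$

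The same bound holds for the second product. The first product is nonincreasing in $\phi$ and the second is nondecreasing. So separation at any $\phi$ forces one of them to be at least $e^{60L}$ at $\phi_*$. Markov's inequality proves (a).

(b) Let $\mu_k=\langle\mathbb Ef,p_k\rangle$. We have $|v_j-f_j|\le v_j^2/4$ and $|p_a-p_b|\le p_a+p_b$ entrywise. Hence (S.1) gives $\mu_a-\mu_b\ge3g/4$.

Since $g\ge4/J$, there is an allowed $\phi\in[\mu_b+g/4,\mu_a-g/4]$. By Jensen's inequality, $\phi^2\le\max\{\mu_a^2,\mu_b^2\}\le g$. So $x_j=(f_j-\phi)/64$ satisfies

$$\langle\mathbb Ex,p_a\rangle\ge g/256,\qquad\langle\mathbb Ex^2,p_a\rangle\le g/1024.$$

Using independence and $(1+x_j)^{-1}\le1-x_j+2x_j^2$, we get

$$\mathbb E\prod_j(1+x_j)^{-R_{ij}}\le\exp\big(m_i\langle\mathbb E(2x^2-x),p_a\rangle\big)\le e^{-m_ig/512}\le e^{-128L}.$$

By Markov's inequality, the first product is below $e^{60L}$ with probability at most $e^{-68L}$. The second product is treated symmetrically. ∎

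### S.4.2 Proof of Lemma S.2

(a) We adapt the moment comparison of Bandeira and van Handel (2016), used for Gram matrices by Cai et al. (2022), to the diagonal-deleted matrix. Rescale so that $\zeta=1$. We may then assume $\sigma\le1$. Let $\ell=\lceil L\rceil$ and $\tau=\max\{\sigma^2,L/N\}\le1$.

Expand

$$\mathbb E\,\mathrm{tr}\,\mathcal H(ZZ^\top)^{2\ell}=\sum\mathbb E\prod_{k=1}^{2\ell}Z_{i_kj_k}Z_{i_{k+1}j_k},$$

where the sum is over closed bipartite walks with $i_k\ne i_{k+1}$. Only walks that use each of their edges at least twice contribute. Group these walks by *shape*, that is, up to relabelling of rows and columns.

Consider a shape with $r$ rows, $q$ columns and $e$ distinct edges. Each column has at least two neighbours, so $e\ge2q$. Connectedness gives $e\ge r+q-1$.

Each term is bounded in absolute value by the product of the variances of its distinct edges. Fix the row labels. By Cauchy–Schwarz, summing over the label of a column with $k$ neighbours gives at most $V\sigma^{2(k-2)}$. The shape therefore contributes at most

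$$N^rV^q\tau^{e-2q}\le N(N\tau)^{r-1}(V/\tau)^q.$$

Let $Y$ have $N'=\lceil N\tau\rceil+2\ell$ rows and $J'=\lceil V/\tau\rceil+2\ell$ columns. Its entries are independent, equal to $2$ with probability $1/3$ and to $-1$ otherwise. They are centered, and all their moments of order at least two are at least 1. In the expansion for $Y$, the same shape thus contributes at least $(N\tau)^{r-1}(V/\tau)^q$. Hence

$$\mathbb E\|\mathcal H(ZZ^\top)\|^{2\ell}\le NN'\,\mathbb E\|\mathcal H(YY^\top)\|^{2\ell}.$$

The covariance bound for sub-Gaussian matrices (Vershynin, 2018, Theorem 4.6.1 and its proof) gives, with probability at least $1-2\exp(-x)$,

$$\|\mathcal H(YY^\top)\|\le2\|YY^\top-2J'I\|\lesssim\sqrt{J'(N'+x)}+N'+x.$$

Since $\ell\le N'\asymp N\tau$, integration gives

$$\big(\mathbb E\|\mathcal H(YY^\top)\|^{2\ell}\big)^{1/(2\ell)}\lesssim\sqrt{N'J'}+N'\lesssim\xi.$$

Also $(NN')^{1/(2\ell)}\lesssim1$. Markov's inequality proves (a) with failure probability $\exp(-5L)$.

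(b) We have $\|Z\|^2\le\|\mathcal H(ZZ^\top)\|+\max_i\sum_jZ_{ij}^2$. By Bernstein's inequality, the last term is $\lesssim\max_i\sum_j\mathbb EZ_{ij}^2+\zeta^2L$, except with probability $\exp(-5L)$.

(c) We use two consequences of Theorems 1.6 and 1.1 of Tropp (2012). Each holds with probability at least $1-(K+1)\exp(-x)$.

- A sum of independent centered vectors in $\mathbb R^K$, each of norm at most $b$ and with total second moment at most $s^2$, has norm $\lesssim s\sqrt x+bx$.
- A sum $M$ of independent positive semidefinite $K\times K$ matrices, each of norm at most $b$, satisfies $\|M\|\lesssim\|\mathbb EM\|+bx$.

Write $\Pi=OO^\top$, where $O$ has orthonormal columns and rows $O_j$. The set $\mathcal J=\{j:\|O_j\|^2>K/N\}$ has at most $N$ elements. By (b), the submatrix of $Z$ on these columns has squared norm $\lesssim\xi$.

The remaining columns contribute to $ZO$ the independent rows $z_i=\sum_{j\notin\mathcal J}Z_{ij}O_j$, with $\mathbb Ez_iz_i^\top\preceq\sigma^2I$. The first inequality and $N\ge KL^2$ give, for all $i$,

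$$\|z_i\|^2\lesssim\sigma^2KL+\zeta^2L^2K/N\le\sigma^2N/L+\zeta^2.$$

Set to zero any $z_i$ that violates this bound, and apply the second inequality to the matrices $z_iz_i^\top$. This gives $\|\sum_iz_iz_i^\top\|\lesssim N\sigma^2+\zeta^2L$, which proves (c). With $x$ a large multiple of $L$, the failure probabilities in (a)–(c) total at most $\exp(-3L)$. ∎

### S.4.3 Proof of Lemma S.3

Let $x$ collect the responses to the twin of all subjects in the two classes other than $i$. Its law is unchanged by the move. Let $f_+,f_-,f_0$ be its mass functions in the three states, and let $\pi_+,\pi_-,\pi_0$ be the posterior probabilities of the states given $x$.

Given $x$, the two possible laws of the responses of $i$ differ only at $(1,0)$ and $(0,1)$. At each of these outcomes they differ by $2\omega_i\vartheta\nu|\pi_+-\pi_-|$. Under either law, each has probability $\gtrsim\omega_i[(\pi_++\pi_-)\vartheta+\pi_0/Q]$. Bounding KL by the chi-square divergence and averaging over $x$ gives

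$$\mathrm{KL}\lesssim\omega_i\vartheta^2\nu^2\sum_x\frac{(f_+-f_-)^2}{\vartheta(f_++f_-)+\eta f_0/Q}.\tag{S.11}$$

Squared Hellinger distance is subadditive over independent coordinates, so

$$\sum_x\frac{(f_+-f_-)^2}{f_++f_-}\le2\sum_x\big(\sqrt{f_+}-\sqrt{f_-}\big)^2\lesssim\min\{1,Q\vartheta\nu^2\}.$$

Dropping $f_0$ from (S.11) proves the first bound.

For the second bound, let $q_l^\pm$ and $q_l^0$ be the means of the $l$th coordinate of $x$ in the three states. Put $z_{\pm,l}=(q_l^\pm-q_l^0)/\sqrt{q_l^0(1-q_l^0)}$. The condition $Q\vartheta\le2/3$ gives $q_l^\pm\le q_l^0$, and we have $\sum_lq_l^0\le2$. Therefore

$$\|z_\pm\|\le2,\qquad\|z_+-z_-\|^2\le16Q^2\vartheta^2\nu^2.$$

Now $f_\pm/f_0=\prod_l(1+z_{\pm,l}Y_l)$, where the $Y_l$ are the coordinates of $x$ standardized under $f_0$. Products of distinct $Y_l$ are orthonormal under $f_0$. Hence

$$\sum_x\frac{(f_+-f_-)^2}{f_0}\le\sum_{k\ge1}\frac{\|z_+^{\otimes k}-z_-^{\otimes k}\|^2}{k!}\le\|z_+-z_-\|^2\sum_{k\ge1}\frac{k^24^{k-1}}{k!}\lesssim Q^2\vartheta^2\nu^2.$$

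Keeping only $\eta f_0/Q$ in the denominator of (S.11) proves the second bound. ∎
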